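\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumerate,fullpage}
\usepackage{hyperref}

\newcommand{\C}{\mathcal{C}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\Wtilde}{\widetilde{W}}
\newcommand{\etamc}{\eta_{\mathrm{mc}}}
\newcommand{\linmc}{\eta_{\mathrm{mc}}^{\mathrm{lin}}}
\newcommand{\linln}{\eta_{\mathrm{ln}}^{\mathrm{lin}}}
\DeclareMathOperator{\BEC}{BEC}
\DeclareMathOperator{\BSC}{BSC}
\DeclareMathOperator{\EE}{\mathbb{E}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\NS}{NS}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Fix}{Fix}

\newtheorem{defn}{Definition}[section]
\newtheorem{thm}[defn]{Theorem}
\newtheorem{clm}[defn]{Claim}
\newtheorem{lem}[defn]{Lemma}

\title{The More Capable Advantage for Binary Linear Codes\\ on Multi-Bit Channels Is Uncomputable}
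\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The advantage that one channel needs in order to be more capable than another is given by a single-letter formula. This paper shows that it becomes uncomputable when the inputs are restricted to binary linear codes. Given $m$ and two symmetric memoryless channels with input alphabet $\F^m$, no algorithm approximates this linear advantage to within any fixed constant.

Two consequences follow for the same class of channels. First, the optimal list size exponent on one channel, over linear codes that are decodable on the other, is uncomputable. Second, so is the best secrecy rate of linear coset coding on a wiretap channel with one receiver and one eavesdropper.
\end{abstract}

\section{Introduction}

This paper is about the quantitative form, due to Kougang-Yombi and H\k{a}z{\l}a~\cite{KH24}, of the ``more capable'' ordering of K\"orner and Marton~\cite{KM77}. Let $W$ and $\Wtilde$ be channels with a common input $X$ and outputs $Y$ and $Z$. The \emph{advantage} $\etamc(W,\Wtilde)$ is the maximum of $I(X;Z)-I(X;Y)$ over the input distribution. It is additive on product channels~\cite{KH24}. Thus one finite-dimensional optimization tells us how much information per symbol a code can lose when it is moved from $\Wtilde$ to $W$.

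The codes for which such a comparison is wanted are usually linear. It is therefore natural to define the \emph{linear advantage}
\[
\linmc(W,\Wtilde):=\sup_{n\ge1}\ \sup_{\C}\ \frac{I(X;Z)-I(X;Y)}{n}\;.
\]
Here the input alphabet is $\F^m$, the code $\C$ ranges over $\F$-linear subspaces of $(\F^m)^n$, the word $X$ is uniform on $\C$, and the channels act independently on its $n$ symbols. Clearly $0\le\linmc\le\etamc$. Linearity can make a real difference. This was shown for $m=1$ by H\k{a}z{\l}a, Samorodnitsky and Sberlo~\cite{HSS21}, and the sharp form of their result is recent:

\begin{thm}[Hassani, Kudekar, Mondelli and Urbanke \cite{HKMU26}]
\label{thm:hkmu}
Let $W$ be a binary-input symmetric channel. Then $\linmc(W,\BEC_q)=0$ if and only if $q$ is at least the Bhattacharyya parameter of $W$.
\end{thm}

For comparison, $\etamc(\BSC_p,\BEC_q)$ is positive for all nontrivial $p$ and $q$. One may hope that Theorem~\ref{thm:hkmu} is the first case of a general formula for $\linmc$, which would do for linear codes what~\cite{KM77,KH24} do for arbitrary codes. Our main result is that no computable formula of this kind exists. Symmetric channels are defined in Section~\ref{sec:definitions}.

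\begin{thm}
\label{thm:main}
Fix $A>0$. No algorithm, given $m$ and two symmetric channels $W,\Wtilde$ on $\F^m$ with rational transition probabilities, outputs a rational number within $A$ of $\linmc(W,\Wtilde)$. In particular, given also a rational $\eta$, it is undecidable whether $\linmc(W,\Wtilde)\le\eta$.
\end{thm}

Linear codes of a given length can be enumerated. So the length at which they come close to the supremum has no computable bound in terms of the channels. We stress that $m$ is part of the input. The theorem does not settle the case of fixed $m$, in particular $m=1$, nor the decidability of the special question whether $\linmc=0$.

Let us place this among other undecidability results. They are known for channels with memory~\cite{EP18}, for network coding~\cite{Li23}, and recently for multiuser memoryless channels (see the account in~\cite{Gauss}). The closest in form is the proof that quantum capacity is uncomputable~\cite{Quantum}, which passes through a difference of two output entropies with noncommuting outputs. Theorem~\ref{thm:main} involves only two classical memoryless channels, and the unrestricted problem has a single-letter solution. All of the difficulty comes from linearity.

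We reduce from the problem of approximating the sofic value of a subgroup test~\cite{BCLV24,BCV25}, which asks for the best local statistics of a tuple of permutations. We build channels for which $\etamc$ is attained only if certain pairs of input bits have a posterior that is uniform on three of their four values. A linear code can arrange this by copying the pair from another symbol, where it is observed through suitable noise. The main step (Theorem~\ref{thm:rigidity}) shows that a nearly optimal linear code must essentially do so. Every such code therefore carries permutations of its symbols, and a small perturbation of the channels scores these permutations. As in~\cite{KKMPSU17,KH24}, we study the decoder as a function of independent noise variables. Our tool is the Majority Is Stablest theorem~\cite{MOO10}.

\subsection{List decoding}

The first application in~\cite{KH24} says that transitive linear codes that are decodable on $\BEC_q$ can be list decoded on $\BSC_p$ with list size exponent $\etamc(\BSC_p,\BEC_q)$. Standard arguments show that, over all linear codes, the best possible exponent is the linear advantage.

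\begin{thm}
\label{thm:list}
Let $W,\Wtilde$ be symmetric channels on $\F^m$, let $\eta=\linmc(W,\Wtilde)$ and let $\varepsilon>0$.
\begin{enumerate}[1)]
\item Every family of linear codes with $H(X|Z)=o(n)$ has list decoders on $W$ with list size at most $2^{(\eta+\varepsilon)n}$ and vanishing maximal error probability.
\item Some family of linear codes has vanishing block error probability on $\Wtilde$, while list decoders with vanishing error probability on $W$ need list size at least $2^{(\eta-\varepsilon)n}$ for large $n$.
\end{enumerate}
Hence the optimal list size exponent is uncomputable in the sense of Theorem~\ref{thm:main}.
\end{thm}

\subsection{Secrecy rate of linear codes}

The ``less noisy'' advantage of~\cite{KH24} is the maximum of $I(U;Z)-I(U;Y)$ over Markov chains $U\to X\to(Y,Z)$. By~\cite{CK78}, this is the secrecy capacity when the receiver has channel $\Wtilde$ and the eavesdropper has channel $W$. Define $\linln(W,\Wtilde)$ as the supremum of $(I(U;Z)-I(U;Y))/n$, where $X$ is uniform on a linear code of length $n$ and $U$ is a linear function of $X$. Such a pair is a \emph{linear coset code} with message $U$, as used by Wyner~\cite{Wyn75}. A rate is achievable if $U$ can be decoded from $Z$ with vanishing error while $I(U;Y)=o(n)$.

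\begin{thm}
\label{thm:secrecy}
For symmetric channels on $\F^m$, the supremum of the secrecy rates achievable by linear coset codes is $\linln(W,\Wtilde)$. It is uncomputable in the sense of Theorem~\ref{thm:main}, even when $\Wtilde$ is more capable than $W$.
\end{thm}

\paragraph{Organization}
Section~\ref{sec:definitions} collects definitions and the two external results on which the reduction rests. Section~\ref{sec:exclusion} analyzes a pair of two-bit channels and the noise that goes with it. Theorem~\ref{thm:main} is proved in Section~\ref{sec:main}, and the applications in Section~\ref{sec:applications}. Two calculations are deferred to the appendix.

\section{Definitions and basic properties}
\label{sec:definitions}

Logarithms are binary, $\avg$ denotes a uniform average, and distances between distributions are in $\ell_1$.

\begin{defn}
A channel on $\F^m$ is symmetric if on input $x$ it outputs $(M,L_Mx+N)$. Here $(M,N)$ takes finitely many values and is independent of $x$, and each $L_M$ is an $\F$-linear map. We call $M$ the mode and $N$ the noise.
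\end{defn}

A mode \emph{reveals} $Lx$ if its map is $L$ and its noise is zero. It is \emph{blank} if also $L=0$. The outputs below consist of \emph{components}, each being the output of a symmetric channel applied to one symbol. The randomness $\omega_k=(M_k,N_k)$ of different components is independent. For an output $T$, we write $T_{-k}$ for $T$ without component $k$.

\begin{clm}
\label{clm:symmetry}
Let $X$ be uniform on a linear code. The posterior distribution of $X$ given a set of components and a linear function of $X$, when translated by $X$, depends only on the randomness of these components. Conditional entropies and optimal error probabilities are the same for a linear code and for any of its cosets.
\end{clm}
\begin{proof}
The likelihood of $X+c$ in component $k$ is the probability of the noise value $N_k+L_{M_k}c$, which does not involve $X$. A known translation of the input can be removed from the output.
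\end{proof}

The next claim is the usual identity behind area theorems~\cite{MMRU09}.

\begin{clm}
\label{clm:interpolation}
Suppose that component $k$ of $T^u$ reveals $L_{k,M}X$ with probability $p_{k,M}(u)$, an affine function of $u$, and is otherwise blank. Further components whose channels do not depend on $u$ are allowed. Then
\[
\frac{d}{du}I(X;T^u)=\sum_{k,M}p_{k,M}'(u)\,H(L_{k,M}X\mid T^u_{-k})\;.
\]
\end{clm}
\begin{proof}
For each such $k$ we have $I(X;T^u)=I(X;T^u_{-k})+\sum_Mp_{k,M}H(L_{k,M}X|T^u_{-k})$. This gives the partial derivatives in the $p_{k,M}$.
\end{proof}

\begin{clm}
\label{clm:powers}
$\linmc(W^k,\Wtilde^k)=k\,\linmc(W,\Wtilde)$.
\end{clm}
\begin{proof}
A code of length $n$ for the product channels is a code of length $kn$ for the original ones. In the other direction, take the direct sum of $k$ copies of a code.
\end{proof}

\begin{defn}
A test $\T$ consists of a finite nonempty set $S$, a ball $B$ of positive radius around the identity $1$ in the free group on $S$, and a function $D:2^B\to[0,1]\cap\mathbb{Q}$. For an action $\sigma$ of the free group on $[n]$, let
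\[
\Fix(i)=\{w\in B:wi=i\},\qquad \val(\sigma)=\avg_i D(\Fix(i))\;.
\]
The sofic value $\val(\T)$ is the supremum of $\val(\sigma)$ over all $n$ and $\sigma$.
\end{defn}

A subgroup test in~\cite{BCLV24} is a distribution on finitely many $\{0,1\}$-valued challenges. Averaging them gives a function $D$ as above. The following theorem rests on a strengthening of $\mathrm{MIP}^*=\mathrm{RE}$~\cite{JNVWY20}.

\begin{thm}[Bowen, Chapman, Lubotzky and Vidick \cite{BCLV24,BCV25}]
\label{thm:sofic}
No algorithm, given a test $\T$ and a rational $\zeta>0$, approximates $\val(\T)$ to within $\zeta$.
\end{thm}

For a function $F$ on a finite product probability space, $\NS_\nu(F)$ is the probability that $F$ changes when each coordinate is resampled independently with probability $\nu$. If $F$ is real-valued, the \emph{influence} of coordinate $k$ is $\EE\Var(F|\omega_{-k})$. In the appendix we derive the following from Majority Is Stablest.

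\begin{lem}
\label{lem:mis}
Given positive rationals $K,\lambda,\gamma$, one can compute rationals $\nu,\theta\in(0,1/2)$ with the following property. Let $F$ be a $\{0,1\}$-valued function on a product of finite spaces, each having all atoms of probability at least $\lambda$. If $\NS_\nu(F)\le K\nu$ and all influences are at most $\theta$, then $\min(\EE F,1-\EE F)\le\gamma$.
\end{lem}

\section{Characterization for two-bit channels}
\label{sec:exclusion}

Let $\varphi_1,\varphi_2,\varphi_3$ be the nonzero linear functionals on $\F^2$. For a random $b\in\F^2$ with law $\mu$, put
\[
\psi(\mu):=H(\varphi_1(b))+H(\varphi_2(b))+H(\varphi_3(b))-H(b)\ge0\;.
\]
Up to a factor of 3, this is the difference of mutual informations between a channel that reveals a random $\varphi_e(b)$ and a channel that reveals $b$ with probability $1/3$. Let $U_v$ be uniform on $\F^2\setminus\{v\}$, let $\U=\{U_v:v\in\F^2\}$, and let $\psi_*=\log(9/4)$. The proof of the next lemma is in the appendix.

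\begin{lem}
\label{lem:psi}
We have $\psi(U_v)=\psi_*$, and there is an absolute constant $c>0$ such that for every $\mu$,
\[
\psi_*-\psi(\mu)\ge c\Big(\min_v\mu(v)+\dist(\mu,\U)^2\Big)\;.
\]
\end{lem}

The first term on the right is linear, and this will be essential. It is the reason for using these channels in place of the BEC and BSC, whose difference function has a smooth interior extremum~\cite{KH24}.

\begin{defn}
An exclusion of $(a,\alpha)\in\F^2\times\F^d$ is an observation $O=(\kappa,\,a+\kappa\alpha+N)$, where $\kappa$ is a uniform $2\times d$ matrix and $N$ is uniform on $\F^2\setminus\{0\}$, both independent of everything else. A law of $(b,a,\alpha)$, with $b\in\F^2$, is aligned if $b$ is uniform, $a$ is a bijective function of $b$, and $\alpha$ is constant.
\end{defn}

Observing $O=(\kappa,y)$ is the same as conditioning on the event $a+\kappa\alpha\ne y$.

\begin{lem}
\label{lem:exact}
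Let $(b,a,\alpha,a',\alpha')$ have any joint law. Let $O$ and $O'$ be exclusions of $(a,\alpha)$ and $(a',\alpha')$.
\begin{enumerate}[1)]
\item If the posterior of $b$ given $O$ is almost surely in $\U$, then either it does not depend on $O$, or the law of $(b,a,\alpha)$ is aligned.
\item If the posterior of $b$ given $(O,O')$ is almost surely in $\U$, then it is a function of $O$ alone or of $O'$ alone.
\end{enumerate}
\end{lem}
\begin{proof}
1) Fix $\kappa$ and let $v=a+\kappa\alpha$. For each $y$ with $\Pr[v\ne y]>0$, let $U_{\xi(y)}$ be the posterior. Then $b=\xi(y)$ implies $v=y$.

If $\xi$ is constant, then the law of $b$ is $U_\xi$. Otherwise all four values of $b$ have positive probability. It follows that $\xi$ is injective and $v$ is not constant. Hence $\xi$ is defined everywhere, it is a bijection, and $v=\xi^{-1}(b)$. The law of $b$ is then uniform on every three points, so it is uniform.

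The law of $b$ does not depend on $\kappa$, so the same alternative holds for all $\kappa$. In the first case the posterior is constant. In the second, $\kappa=0$ shows that $a$ is a bijective function of $b$. All permutations of $\F^2$ are affine, so each $\kappa\alpha=v+a$ is an affine function of $a$. Thus each coordinate $\alpha_h$ equals $\varphi(a)$ plus a constant, with $\varphi$ linear. If $\varphi\ne0$, choose $e$ with $\varphi(e)=1$ and $\kappa$ with $\kappa\alpha=\alpha_he$. Then $\varphi(v)$ is constant, although $v$ is uniform. Hence $\alpha$ is constant.

2) Call a value of $O'$ \emph{active} if, given it, $(b,a,\alpha)$ is aligned. Define active values of $O$ in the same way using $(b,a',\alpha')$. If the conclusion fails, part 1) gives active values $(\kappa,y_0)$ and $(\kappa',y_0')$. Fix these matrices and put $v=a+\kappa\alpha$ and $v'=a'+\kappa'\alpha'$.

On the event $\{v\ne y_0,v'\ne y_0'\}$ the triple $(b,v,v')$ takes three values, and any two of them differ in all three entries. A pair of observations $(y,y')$ excludes at most two of these triples. So all sixteen pairs have positive probability, and the posteriors $U_{\xi(y,y')}$ define a full $4\times4$ table. By part 1), a row or column of the table is a permutation if it is active, and is constant otherwise.

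Given $v\ne y_0$, the variable $b$ takes four values and $v$ at most three. Hence two distinct values $b_1,b_2$ occur together with the same value of $v$. On this event $v'$ is a function of $b$, so only two choices of $y'$ exclude one of these two outcomes. For any other $y'$, the variable $v$ is not an injective function of $b$ given $v'\ne y'$. Thus at most two columns are active, and by symmetry at most two rows are.

Two columns are therefore constant. Their values differ, because row $y_0$ is a permutation. So no row is constant and all four rows are active, a contradiction.
\end{proof}

We need a robust version. In either part of Lemma~\ref{lem:exact}, let $\mu$ be the posterior of $b$ given all the observations. Let $D_O$ be the expected distance between $\mu$ and the posterior with $O$ omitted, and define $D_{O'}$ likewise. Let $D_{\rm al}$ be the distance from the law of $(b,a,\alpha)$ to the set of aligned laws.

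\begin{clm}
\label{clm:robust}
Given the lengths of $\alpha,\alpha'$ and a rational $\gamma>0$, one can compute $\gamma'>0$ such that $\EE\dist(\mu,\U)\le\gamma'$ implies $\min(D_O,D_{\rm al})\le\gamma$ in the setting of part 1), and $\min(D_O,D_{O'})\le\gamma$ in the setting of part 2).
\end{clm}
\begin{proof}
All these quantities are continuous semialgebraic functions of the joint law. By Lemma~\ref{lem:exact} and compactness, a suitable $\gamma'$ exists. Whether a given rational $\gamma'$ is suitable is a first-order statement over the reals, which is decidable by Tarski's theorem. So we can search for one.
\end{proof}

\section{Uncomputability}
\label{sec:main}

The proof of Theorem~\ref{thm:main} has two parts. The first concerns a \emph{base pair} of channels $W_0,\Wtilde_0$, which is specified by the following data.

There is a finite nonempty set $G$ of \emph{links}. An input $x\in\F^m$ consists of a string of bits, called the \emph{register}, and two further vectors $a_g,b_g\in\F^2$ for each link. For each link there are two substrings $\alpha_g,\beta_g$ of the register, both of length $d_g$. There is one more substring $p$ of the register, called its \emph{private part}. Finally, there are rationals $0<t<1/8$ and $0<\tau\le t^2$. Both channels have the following independent components.
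\begin{itemize}
\item For each link, an exclusion $O_g$ of $(a_g,\alpha_g)$.
\item For each link, a \emph{probe} $P_g$. In $\Wtilde_0$ it reveals $(\beta_g,\varphi_e(b_g))$ with probability $\tau$ for each $e=1,2,3$. In $W_0$ it reveals $(\beta_g,b_g)$ with probability $\tau$, and $\beta_g$ with probability $2\tau$. Otherwise it is blank.
\item A component $E$ that reveals $p$ with probability $t^2$ and is otherwise blank.
\end{itemize}

For a word $X$ of length $n$ and $j=(i,g)\in[n]\times G$, we write $a_j,b_j,\alpha_j,\beta_j,O_j,P_j$ for these objects at symbol $i$, and $E_i$ for its last component. Let $T_0^u$ be the output when the mode probabilities are interpolated affinely from $W_0$ at $u=0$ to $\Wtilde_0$ at $u=1$. Let $\mu_j^u$ be the posterior of $b_j$ given $\beta_j$ and all components of $T_0^u$ except $P_j$. In Claim~\ref{clm:interpolation} the entropies of $\beta_j$ cancel, and we get
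\begin{equation}
\label{eq:base}
I(X;T_0^1)-I(X;T_0^0)=\tau\int_0^1\sum_j\EE\psi(\mu_j^u)\,du\le\tau|G|\psi_*n\;.
\end{equation}

\begin{thm}
\label{thm:rigidity}
From the data of a base pair one can compute $\delta>0$ with the following property. Let $X$ be uniform on a linear code of any length $n$, and suppose that
\[
I(X;T_0^1)-I(X;T_0^0)\ge(\tau|G|\psi_*-\delta)n\;.
\]
Then, for all $u\in[0,1]$ outside a set of measure $5t$, there is a permutation $\pi$ of $[n]\times G$ such that
\[
\avg_jH(\alpha_{\pi(j)}\mid\beta_j,T_0^u)\le(m+1)t\;.
\]
\end{thm}

In the second part we use these permutations to simulate a test.

\begin{thm}
\label{thm:reduction}
Given a test $\T$ and a rational $\zeta>0$, one can compute symmetric channels $W,\Wtilde$ with rational probabilities, and rationals $\varepsilon>0$, $q_1$, $q_2$, such that
\[
\left|\frac{\linmc(W,\Wtilde)-q_1\psi_*-q_2}{\varepsilon}-\val(\T)\right|\le\zeta\;.
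\]
\end{thm}

We first deduce the main theorem and then prove these two.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that such an algorithm exists. Running it on powers of the channels and using Claim~\ref{clm:powers}, we can approximate $\linmc$ to any precision. By Theorem~\ref{thm:reduction} we can then approximate $\val(\T)$ to any precision, contradicting Theorem~\ref{thm:sofic}. A decision procedure for $\linmc\le\eta$ would give an approximation by binary search.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rigidity}}

Delete each component, including the exclusions, independently with probability $\nu$. Let $\mu_j^{u,\nu}$ be the posterior that replaces $\mu^u_j$. The string $\beta_j$ is still given. For a random posterior $\mu$, write $\ell(\mu)=\psi_*-\EE\psi(\mu)\ge0$.

There are at most $3|G|n$ components, and each carries at most $m$ bits of information. So the deletions lower $I(X;T_0^1)$ by at most $3m|G|\nu n$, and they do not raise $I(X;T_0^0)$. The identity in~\eqref{eq:base} remains valid with $(1-\nu)\tau$ in place of $\tau$. Since $\psi\ge0$, it follows that
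\begin{equation}
\label{eq:loss}
\int_0^1\avg_j\ell(\mu_j^{u,\nu})\,du\le\frac{\delta+3m\nu}{\tau}\;.
\end{equation}

We now choose the parameters. Let $C_0$ be the absolute constant of Claim~\ref{clm:stable} below, and put
\[
K=\frac{4m}{\tau t^2},\qquad\lambda=t\tau4^{-m},\qquad K'=\frac{8C_0K}{\lambda}\;.
\]
Let $(\nu_1,\theta_1)$ be given by Lemma~\ref{lem:mis} for $(K',\lambda,1/4)$. Let $(\nu_2,\theta_2)$ be given by the same lemma for $(K',\lambda,\gamma)$, where $\gamma=\min(\theta_1/2,\,t\tau/(8m))$. The number $\delta\le\min(\nu_1,\nu_2)$ is chosen last. In this proof, $o(1)$ is a quantity that tends to zero with $\delta$, at a computable rate depending only on the data of the base pair.

Call $(u,j)$ \emph{good} if $t\le u\le1-t$ and
\[
\ell(\mu_j^{u})\le K\delta,\qquad\ell(\mu_j^{u,\nu_1})\le K\nu_1,\qquad\ell(\mu_j^{u,\nu_2})\le K\nu_2\;.
\]
By~\eqref{eq:loss} and Markov's inequality, each of these three inequalities fails for at most a fraction $t^2$ of the pairs. Hence, for all $u$ outside a set of measure $5t$, the pair $(u,j)$ is good for all but a fraction $t$ of the indices $j$.

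Fix a good pair and write $\mu=\mu_j^u$. Lemma~\ref{lem:psi} gives $\EE\dist(\mu,\U)=o(1)$. Let $\omega$ be the randomness of all components other than $P_j$. Its coordinates are independent, and their atoms have probability at least $\lambda$. By Claim~\ref{clm:symmetry}, the translated posterior $v\mapsto\mu(b_j+v)$ is a function of $\omega$. This is where linearity of the code enters. Let $\xi(\omega)\in\F^2$ be the point at which this function is smallest, with ties broken in a fixed order.

\begin{clm}
\label{clm:stable}
Let $\mu'$ and $\xi'$ be defined like $\mu$ and $\xi$ after deleting a set of components chosen independently of $(X,\omega)$. Then $\Pr[\xi\ne\xi']\le C_0(\ell(\mu)+\ell(\mu'))$ for an absolute integer $C_0$.
\end{clm}
\begin{proof}
By Lemma~\ref{lem:psi}, both posteriors are within $1/12$ of $\U$ except with probability $144(\ell(\mu)+\ell(\mu'))/c$. In that case each has a unique minimizer and gives mass at least $1/4$ to every other point. Let $v'$ minimize $\mu'$. Since $\mu'$ is a conditional expectation of $\mu$,
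\[
\EE\mu(v')=\EE\min_v\mu'(v)\le\ell(\mu')/c\;.
\]
So $\mu(v')\ge1/4$ has probability at most $4\ell(\mu')/c$.
\end{proof}

Resampling the deleted components does not change $\xi'$. Therefore
\begin{equation}
\label{eq:ns}
\NS_{\nu_e}(\xi)\le2C_0(K\delta+K\nu_e)\le4C_0K\nu_e\qquad(e=1,2).
\end{equation}

Call a component $k$ \emph{pivotal} at $\omega$ if changing $\omega_k$ alone can change $\xi$. This event depends only on $\omega_{-k}$. The \emph{$(k,k')$-plane} of $\omega$ is the set of points that agree with $\omega$ outside $k$ and $k'$. We identify the exclusion $O_k$ with its index $k\in[n]\times G$. For such $k$, let $R_{j,k}$ consist of $\beta_j$ and all components except $P_j$ and $O_k$.

\begin{clm}
\label{clm:pivotal}
\begin{enumerate}[1)]
\item A component that is not an exclusion is pivotal with probability $o(1)$.
\item For distinct components $k,k'$, the probability that the $(k,k')$-plane contains both a point where $k$ is pivotal and a point where $k'$ is pivotal is $o(1)$.
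\item For an exclusion $k$, let $D_{\rm al}$ refer to the law of $(b_j,a_k,\alpha_k)$ given $R_{j,k}$. Then $\EE[D_{\rm al}\mathbf{1}\{k\text{ is pivotal}\}]=o(1)$.
\end{enumerate}
\end{clm}
\begin{proof}
Let $\mu_{-k}$ and $\xi_{-k}$ be obtained by deleting component $k$.

1) The component is blank with probability at least $1/2$, so $\ell(\mu_{-k})\le2\ell(\mu)$. If $k$ is pivotal, then $\xi\ne\xi_{-k}$ for some value of $\omega_k$. By Claim~\ref{clm:stable}, this has probability at most $3C_0K\delta/\lambda$.

2) If one of the components is not an exclusion, this follows from 1) at the cost of a factor $1/\lambda$. So let both be exclusions. Distinct elements of $\U$ are at distance $2/3$. Thus, if $k$ is pivotal, some value of $\omega_k$ gives $\dist(\mu,\U)\ge1/12$ or $\|\mu-\mu_{-k}\|_1\ge1/4$. For every event $\mathcal{A}$ determined by $\omega_{-k}$, we get
\begin{equation}
\label{eq:pivotal}
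\Pr[\mathcal{A},\ k\text{ is pivotal}]\le\frac4\lambda\EE\big[\mathbf{1}_{\mathcal{A}}\|\mu-\mu_{-k}\|_1\big]+o(1)\;.
\end{equation}
Condition on $\beta_j$ and all components other than $P_j,O_k,O_{k'}$. Let $D_k,D_{k'}$ be the quantities $D_O,D_{O'}$ for this conditional law. They are invariant under translations of the law, so by Claim~\ref{clm:symmetry} they are also functions of $\omega_{-k,-k'}$. Claim~\ref{clm:robust} and Markov's inequality give $\EE\min(D_k,D_{k'})=o(1)$.

For $\mathcal{A}=\{D_k\le D_{k'}\}$, the expectation in~\eqref{eq:pivotal} equals $\EE[\mathbf{1}_{\mathcal{A}}D_k]=o(1)$. So the probability that $\mathcal{A}$ holds and $k$ is pivotal somewhere in the plane is $o(1)$. On the complement of $\mathcal{A}$, the same argument applies to $k'$.

3) Now let $D_k$ be the quantity $D_O$ for the law given $R_{j,k}$. Claim~\ref{clm:robust} gives $\EE\min(D_k,D_{\rm al})=o(1)$. Use~\eqref{eq:pivotal} with $\mathcal{A}=\{D_k\le D_{\rm al}\}$ to obtain
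\[
\EE[D_{\rm al}\mathbf{1}\{k\text{ is pivotal}\}]\le\EE\min(D_k,D_{\rm al})+2\Pr[\mathcal{A},\ k\text{ is pivotal}]=o(1)\;.\qedhere
\]
\end{proof}

\begin{clm}
\label{clm:source}
If $\delta$ is small enough, there is an exclusion $k$ such that each of
\[
H(\alpha_k|R_{j,k}),\qquad H(a_k|b_j,R_{j,k}),\qquad 2-H(a_k|R_{j,k})
\]
is at most $t\tau/4$.
\end{clm}
\begin{proof}
Fix a nonzero $v_0\in\F^2$. Since $\mu$ is the true posterior of $b_j$ and is close to $\U$, we have $\Pr[\xi=v_0]=1/3+o(1)$. By~\eqref{eq:ns} and Lemma~\ref{lem:mis}, some component $k$ has influence greater than $\theta_1$ on $\mathbf{1}\{\xi=v_0\}$. It is pivotal with probability greater than $\theta_1$, so it is an exclusion by Claim~\ref{clm:pivotal}.

We apply Lemma~\ref{lem:mis} a second time, to $F(\omega_{-k})=\mathbf{1}\{k\text{ is pivotal}\}$. If resampling changes $F$, then it changes $\xi$ for some fixed value of $\omega_k$. Hence
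\[
\NS_{\nu_2}(F)\le\frac{\NS_{\nu_2}(\xi)}{\lambda(1-\nu_2)}\le K'\nu_2\;.
\]
If changing $\omega_{k'}$ can change $F$, then the $(k,k')$-plane contains pivotal points for both components. By Claim~\ref{clm:pivotal}, all influences on $F$ are therefore $o(1)$, and so at most $\theta_2$. Since $\EE F>\theta_1>\gamma$, the lemma gives $\EE F\ge1-\gamma$.

By part 3) of Claim~\ref{clm:pivotal}, outside an event of probability $\gamma+o(1)$, the law of $(b_j,a_k,\alpha_k)$ given $R_{j,k}$ is within $o(1)$ of an aligned law. The three quantities vanish for aligned laws and never exceed $m$. So each is at most $m\gamma+o(1)\le t\tau/4$.
\end{proof}

Fix $u$ outside the exceptional set. For every good $(u,j)$, let $\pi(j)$ be an index $k$ from Claim~\ref{clm:source}. We show that this map is injective. Suppose that $\pi(j)=\pi(j')=k$ with $j\ne j'$, and let $R$ consist of all components except $O_k,P_j,P_{j'}$. The probe $P_j$ is blank with probability at least $1/2$, so
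\[
H(a_k|b_{j'},\beta_{j'},R)\le2H(a_k|b_{j'},R_{j',k})\le1/2\;.
\]
But $R_{j,k}$ contains $R$ and $P_{j'}$, and $P_{j'}$ reveals $(\beta_{j'},b_{j'})$ with probability $(1-u)\tau\ge t\tau$. Therefore $2-H(a_k|R_{j,k})\ge3t\tau/2$, contradicting Claim~\ref{clm:source}.

Extend $\pi$ arbitrarily to a permutation. The entropy $H(\alpha_{\pi(j)}|\beta_j,T_0^u)$ is at most $t$ if $(u,j)$ is good, and at most $m$ otherwise. This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:reduction}}

Let $\T=(S,B,D)$, and let $t$ be a small rational. In this proof the constants in $O(\cdot)$ can be computed from $\T$ and depend on nothing else.

\paragraph{The channels}
The register has one bit $r_w$ for each $w\in B$, and two strings $z_s,z_s'$ of length $N_s$ for each $s\in S$. Its private part is $p=(r_1,(z_s)_{s\in S})$. There are two kinds of links.
\begin{itemize}
\item For each $s\in S$, a link $(s)$ with $\alpha=z_s$ and $\beta=z_s'$.
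\item For each $s\in S$, each $w$ with $w,ws\in B$, and $e\in\{1,2\}$, a link $(s,w,e)$ with $\alpha=(z_s[J],r_w)$ and $\beta=(z_s'[J],r_{ws})$. Here $J=J_{s,w,e}\subseteq[N_s]$ selects a substring.
\end{itemize}
Choose the sets and lengths so that $|J_{s,w,e}|\ge2$, the sets $J_{s,w,1}$ and $J_{s,w,2}$ are disjoint, and the lengths $d_g$ of all links are distinct. With $\tau=t^{2|B|+2}$, this specifies a base pair. Note that $m=O(1)$.

Next we define a score for a random register. By M\"obius inversion, write $D(P)=\sum_{1\in Q\subseteq P}\widehat D(Q)$ for the sets $P\subseteq B$ that contain $1$. With $r_Q=(r_w)_{w\in Q}$ and $|p|$ the length of $p$, put
\begin{align*}
V&=\sum_{1\in Q\subseteq B}\widehat D(Q)\sum_{\emptyset\ne Q'\subseteq Q}(-1)^{|Q'|+1}H(r_{Q'})\;,\\
\Delta&=|p|-H(p),\qquad\Delta'=\sum_{s\in S,\,w\in B}\big(N_s+1-H(z_s,r_w)\big)\;,\\
\Phi&=V-t^{-1}\Delta'-t^{-2|B|-1}\Delta\;.
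\end{align*}
Then $\Delta,\Delta'\ge0$ and $|V|=O(1)$. For an action on $[n]$ and a point $i$,
\begin{equation}
\label{eq:score}
\text{if }H(r_Q)=|\{wi:w\in Q\}|\text{ for all }Q\subseteq B,\text{ then }V=D(\Fix(i))\;.
\end{equation}
Indeed, by inclusion--exclusion the inner sum in $V$ is then $|\bigcap_{w\in Q}\{wi\}|$. As $1\in Q$, this is the indicator of $Q\subseteq\Fix(i)$.

Collecting terms, $\Phi=c_0+\sum_Jc_JH(x[J])$ with rational coefficients, where $J$ ranges over nonempty sets of register positions. Take $\delta$ from Theorem~\ref{thm:rigidity}, and a rational $\varepsilon>0$ with
\begin{equation}
\label{eq:eps}
\varepsilon\Big(|c_0|+m\sum_J|c_J|\Big)\le\min(\delta,\tau)\;.
\end{equation}
We obtain $W,\Wtilde$ from the base pair by moving some probability from the blank mode of $E$ to new modes. With probability $\varepsilon|c_J|$, the component $E$ reveals $x[J]$. This mode is added to $\Wtilde$ if $c_J>0$, and to $W$ if $c_J<0$.

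Let $T^u$ be the interpolated output for this pair, and let $\mu_j^u$ now be the posterior defined from $T^u$. Let $V_i,\Delta_i,\Delta_i',\Phi_i$ be the quantities above for symbol $i$, with all entropies conditioned on $T^u$ without $E_i$. They depend on $u$. For a linear code $\C$, define
\[
\operatorname{score}(\C):=\frac1\varepsilon\left(\frac{I(X;Z)-I(X;Y)}{n}-\tau|G|\psi_*\right)+c_0\;.
\]
Claim~\ref{clm:interpolation} gives
\begin{equation}
\label{eq:full}
\operatorname{score}(\C)=\int_0^1\Big(\avg_i\Phi_i-\frac{\tau|G|}{\varepsilon}\avg_j\ell(\mu_j^u)\Big)\,du\;.
\end{equation}
The next two lemmas show that $\sup_{\C}\operatorname{score}(\C)=\val(\T)+O(t)$. The theorem then follows by taking $t$ small, $q_1=\tau|G|$ and $q_2=-\varepsilon c_0$.

\begin{lem}
For every finite action $\sigma$ there is a linear code with $\operatorname{score}(\C)\ge\val(\sigma)-O(t)$.
\end{lem}
\begin{proof}
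Let the strings $p(i)$ and $a_g(i)$ be free, for all $i\in[n]$ and $g\in G$. Define the other bits by
\[
r_w(i)=r_1(wi),\qquad z_s'(i)=z_s(si),\qquad b_g(i)=a_g(si)\;,
\]
where $s$ in the last equation is the generator belonging to $g$. For $j=(i,g)$ and $k=(si,g)$, we have $b_j=a_k$ and $\beta_j=\alpha_k$. The free vector $a_k$ enters only the components $O_k$ and $P_j$. Given $\beta_j$, the exclusion $O_k$ rules out exactly one of its values. Hence $\mu_j^u\in\U$ and $\ell(\mu_j^u)=0$.

Now consider what $(O_k,P_j)$ tells us about the registers. If $P_j$ is blank, it tells us nothing, because $a_k$ is uniform. Otherwise it reveals $\alpha_k$, and given $\alpha_k$ it is independent of the registers. Every register bit is a copy of a free bit. So the free register bits with no revealed copy are independent and uniform under the posterior.

A free register bit has $O(1)$ copies, and some copy is revealed with probability $O(t^2)$. For a bit of $p(i)$, when $E_i$ is omitted, this probability is $O(\tau)$ by~\eqref{eq:eps}. Hence $\Delta_i'=O(t^2)$ and $\Delta_i=O(\tau)$, and~\eqref{eq:score} gives $V_i=D(\Fix(i))+O(t^2)$. Substitute these into~\eqref{eq:full}.
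\end{proof}

\begin{lem}
Every linear code satisfies $\operatorname{score}(\C)\le\val(\T)+O(t)$.
\end{lem}
\begin{proof}
We may assume that $\operatorname{score}(\C)\ge0$. Removing the new modes lowers $I(X;Z)$ by at most $\varepsilon mn\sum_J|c_J|$ and does not raise $I(X;Y)$. By~\eqref{eq:eps}, Theorem~\ref{thm:rigidity} applies. Since $\Phi_i\le V_i=O(1)$, the exceptional values of $u$ contribute at most $O(t)$ to~\eqref{eq:full}. Fix any other $u$. It suffices to prove that $\avg_i\Phi_i\le\val(\T)+O(t)$. We may assume that this average is nonnegative, which implies
\begin{equation}
\label{eq:deficits}
\avg_i\Delta_i'=O(t),\qquad\avg_it^{-2|B|}\Delta_i=O(t)\;.
\end{equation}

Write $H_*$ and $I_*$ for entropy and information conditioned on all of $T^u$. Each $E_i$ is blank with probability $1-O(t^2)$. So omitting $O(1)$ such components changes the conditional entropy of $O(1)$ bits by $O(t^2)$. In particular,
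\begin{equation}
\label{eq:uniform}
\avg_i\big(N_s+1-H_*(z_s(i),r_w(i))\big)=O(t)\qquad\text{for all }s,w\;.
\end{equation}
Let $L\subseteq[n]\setminus\{i\}$ have at most $|B|$ elements. With probability at least $t^{2|B|}$, every $E_l$ with $l\in L$ reveals $p(l)$. Restricting the average that defines $\Delta_i$ to this event, we get
\begin{equation}
\label{eq:independent}
H_*\big(p(i)\mid(p(l))_{l\in L}\big)\ge|p|-t^{-2|B|}\Delta_i-O(t^2)\;.
\end{equation}
The error term does not depend on $L$, and its average is $O(t)$ by~\eqref{eq:deficits}.

We use the pseudometric $\rho(A,A')=H_*(A|A')+H_*(A'|A)$. All index maps below are permutations, so an error term with average $O(t)$ keeps this average after reindexing.

\emph{Step 1: links are matched to links of the same kind.}
Take $\pi$ from Theorem~\ref{thm:rigidity}. Since $T^u$ determines $T_0^u$, we have $\avg_jH_*(\alpha_{\pi(j)}|\beta_j)=O(t)$. Write $d_j=d_g$ for $j=(i,g)$. As $H_*(\beta_j)\le d_j$,
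\[
d_{\pi(j)}-d_j\le\big(d_{\pi(j)}-H_*(\alpha_{\pi(j)})\big)+H_*(\alpha_{\pi(j)}|\beta_j)\;.
\]
The right side is nonnegative and has average $O(t)$ by~\eqref{eq:uniform}. The left side has average zero. Hence $\avg_j|d_{\pi(j)}-d_j|=O(t)$. The lengths $d_g$ are distinct integers, so $\pi$ preserves $g$ on all but a fraction $O(t)$ of the indices. Changing it on these indices gives permutations $\pi_g$ of $[n]$ with
\begin{equation}
\label{eq:links}
\avg_i\rho\big(\beta_g(i),\alpha_g(\pi_gi)\big)=O(t)\;.
\end{equation}
Here we also used $H_*(\beta|\alpha)\le H_*(\alpha|\beta)+d_g-H_*(\alpha)$. Define an action $\sigma$ by $si:=\pi_{(s)}i$.

\emph{Step 2: links with the same generator use the same permutation.}
Let $g=(s,w,e)$, $J=J_{s,w,e}$ and $l=\pi_gi$. The string $\beta_g(i)$ consists of a part of $z_s'(i)$ and one more bit. Therefore
\[
H_*\big(z_s(l)[J]\mid p(si)\big)\le1+\rho\big(z_s'(i),z_s(si)\big)+\rho\big(\beta_g(i),\alpha_g(l)\big)\;.
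\]
If $l\ne si$, then by~\eqref{eq:independent} the left side is at least $2-t^{-2|B|}\Delta_l-O(t^2)$. By~\eqref{eq:links} and Markov's inequality, $\pi_gi\ne si$ for only a fraction $O(t)$ of the $i$. So~\eqref{eq:links} remains true with $si$ in place of $\pi_gi$.

\emph{Step 3: the bits $r_w$ follow the action.}
Let $w,ws\in B$. Put $r=r_w(si)$, $r'=r_{ws}(i)$ and $A_e=z_s(si)[J_{s,w,e}]$. Submodularity gives
\[
H_*(r'|r)\le H_*(r'|r,A_1)+H_*(r'|r,A_2)+I_*(A_1;A_2|r)\;.
\]
The first two terms have average $O(t)$ by Step 2. So does the third, by~\eqref{eq:uniform} and the disjointness of the two sets. Also, $H_*(r|r')\le H_*(r'|r)+1-H_*(r')$. Thus $\avg_i\rho(r_{ws}(i),r_w(si))=O(t)$.

Replacing $w$ by $ws^{-1}$ and $i$ by $s^{-1}i$ gives the same statement for the letter $s^{-1}$. By induction on the length of $w$ and the triangle inequality,
\[
\avg_i\rho\big(r_w(i),r_1(wi)\big)=O(t)\qquad\text{for all }w\in B\;.
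\]

\emph{Step 4: the score.}
For $Q\subseteq B$, it follows that $H_*(r_Q(i))$ and $H_*((r_1(wi))_{w\in Q})$ differ by $O(t)$ on average. By the chain rule and~\eqref{eq:independent}, the latter differs from $|\{wi:w\in Q\}|$ by $O(t)$ on average. Now~\eqref{eq:score} gives
\[
\avg_i\Phi_i\le\avg_iV_i=\val(\sigma)+O(t)\le\val(\T)+O(t)\;.\qedhere
\]
\end{proof}

\section{List decoding and secrecy}
\label{sec:applications}

We use two standard facts about a uniformly random linear map $h$ applied to $k$ independent copies of a random vector $A$ with side information $A'$ (see~\cite{CK11,HILL99}). Let $h$ have $kR+O(1)$ output bits. If $R>H(A|A')$, then $A^k$ can be recovered from $h(A^k)$ and $A'^k$ with vanishing error probability. If $R<H(A|A')$, then $H(h(A^k)|A'^k)=kR-o(k)$. Both statements hold for most choices of $h$.

\begin{proof}[Proof of Theorem~\ref{thm:list}]
1) Let $\Lambda=-\log P(X|Y)$. Its mean is $H(X|Y)\le H(X|Z)+\eta n=\eta n+o(n)$. By Claim~\ref{clm:symmetry}, $\Lambda$ is a function of the independent randomness of the $n$ channel uses, and $\Lambda_i=-\log P(X|Y_{-i})$ is a function of all but the $i$th of these. We have
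\[
\Lambda_i-\Lambda=\log W(Y_i|X_i)-\log P(Y_i|Y_{-i})\;.
\]
Each term is the log-probability of an outcome in a fixed finite alphabet, so it has bounded second moment. The Efron--Stein inequality gives $\Var\Lambda\le\sum_i\EE(\Lambda-\Lambda_i)^2=O(n)$.

List all codewords with posterior probability at least $2^{-(\eta+\varepsilon)n}$. The list has the required size. Its error probability vanishes by Chebyshev's inequality and does not depend on the transmitted word.

2) Choose a linear code of length $n_0$ with $H(X|Y)-H(X|Z)\ge(\eta-\varepsilon/3)n_0$. On the direct sum of $k$ copies, take a linear map $h$ with $\lceil k(H(X|Z)+\varepsilon n_0/3)\rceil$ output bits that allows recovery from $Z^k$. By Claim~\ref{clm:symmetry}, the kernel of $h$ has vanishing block error probability on $\Wtilde$. Its conditional entropy on $W$ is
\[
H(X^k|Y^k,h(X^k))\ge(\eta-2\varepsilon/3)n-1,\qquad n=kn_0\;.
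\]
By Fano's inequality, a list decoder with list size $L$ and error probability $P_e$ bounds this entropy by $\log L+1+P_emn$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:secrecy}]
Achievable rates are at most $\linln$ by Fano's inequality. Conversely, take a linear coset code with $R=H(U|Y)-H(U|Z)>0$. On $k$ copies of $U$, choose linear maps $h_1$ and $h_2$ with about $k(H(U|Z)+\varepsilon)$ and $k(R-2\varepsilon)$ output bits. By the two facts above, we can arrange that $U^k$ is recoverable from $(Z^k,h_1)$ and that $H(h_2|h_1,Y^k)=k(R-2\varepsilon)-o(k)$. Restrict to the subcode on which $h_1=0$, and use $h_2$ as the message. By Claim~\ref{clm:symmetry}, this is reliable and secret, and it carries $R-2\varepsilon-o(1)$ bits per copy.

For the uncomputability, let $W,\Wtilde$ be symmetric channels on $\F^m$. Put $N=3m$ and $q=2^{-m}$. Define symmetric channels with input $(x,y)\in\F^m\times\F^N$ as follows. The channel $W'$ is blank with probability $q$, and otherwise sends $x$ through $W$. The channel $\Wtilde'$ sends $x$ through $\Wtilde$ and also outputs $(L,y+Lx)$, where $L$ is a uniform $N\times m$ matrix. Call their outputs $Y'$ and $Z'$.

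For any input law, write $y=F(x)$ with a random function $F$ independent of $x$. Given $F$, the map $x\mapsto F(x)+Lx$ fails to be injective with probability at most $2^{2m-N}=q$. Hence
\[
I(x,y;Z')\ge I(x;y+Lx\mid F,L)\ge(1-q)H(x)\ge I(x,y;Y')\;.
\]
So $\Wtilde'$ is more capable than $W'$. By tensorization~\cite{KM77,KH24}, $I(X;Z'|U)\ge I(X;Y'|U)$ at every length. Thus $U=X$ is an optimal choice, and $\linln(W',\Wtilde')=\linmc(W',\Wtilde')$.

The extra output adds at most $N$ bits of information per symbol. It adds exactly $N$ when the $y$-parts are uniform and independent of the $x$-parts. The blank mode removes at most $qm\le1$ bits per symbol. Since the $x$-parts of a linear code form a linear code,
\[
N+\linmc(W,\Wtilde)\le\linln(W',\Wtilde')\le N+1+\linmc(W,\Wtilde)\;.
\]
Now apply Theorem~\ref{thm:main}.
\end{proof}

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:mis}}

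For $0<\mu<1$, let $x$ be the $\mu$-quantile of the standard Gaussian distribution. Let $\Gamma_\varrho(\mu)$ be the probability that two standard Gaussians with correlation $\varrho$ are both at most $x$. Majority Is Stablest for finite product spaces~\cite[Theorem~4.4]{MOO10} implies the following. Suppose that the atoms of each factor have probability at least $\lambda\le1/2$, and that a $[0,1]$-valued $F$ has mean $\mu$ and all influences at most a small $\theta$. If $\omega'$ is obtained from $\omega$ by resampling each coordinate with probability $\nu$, then
\[
\EE F(\omega)F(\omega')\le\Gamma_{1-\nu}(\mu)+O\left(\frac{\log(1/\lambda)}{\nu}\cdot\frac{\log\log(1/\theta)}{\log(1/\theta)}\right),
\]
with an absolute implied constant.

Suppose that $\min(\mu,1-\mu)>\gamma$. The Gaussian tail bound gives $e^{-x^2/2}\ge2\gamma$. Therefore
\[
\mu-\Gamma_{1-\nu}(\mu)=\int_{1-\nu}^1\frac{e^{-x^2/(1+\varrho)}}{2\pi\sqrt{1-\varrho^2}}\,d\varrho\ge\frac{2\gamma^2}{\pi}\arccos(1-\nu)\ge0.9\,\gamma^2\sqrt\nu\;.
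\]
Choose $\nu<\min(1/2,\gamma^4/K^2)$, and then $\theta$ so that the error term is at most $0.4\,\gamma^2\sqrt\nu$. For $\{0,1\}$-valued $F$ we get
\[
\NS_\nu(F)=2\big(\mu-\EE F(\omega)F(\omega')\big)\ge\gamma^2\sqrt\nu>K\nu\;,
\]
contrary to the assumption. \qed

\subsection{Proof of Lemma~\ref{lem:psi}}

First let $\mu(v)=0$, and let $\mu_1,\mu_2,\mu_3$ be the other three masses. Each functional separates one of these three points from the other two. Hence
\[
\psi(\mu)=-\sum_{e=1}^3(1-\mu_e)\log(1-\mu_e)\;.
\]
This function is symmetric and strongly concave. So $\psi(U_v)=\psi_*$, and on this face $\psi(\mu)\le\psi_*-c_1\|\mu-U_v\|_1^2$ for some $c_1>0$.

Next let $\mu$ have full support, and move it along the direction $(-1)^{\varphi_3}$. The laws of $\varphi_1(b)$ and $\varphi_2(b)$ do not change. So along this line $\psi$ equals a constant minus $H(b|\varphi_3(b))$, and it is convex. The line meets the boundary of the simplex in two distinct points. They are not both in $\U$, because $U_v$ is determined by the laws of $\varphi_1(b)$ and $\varphi_2(b)$. Thus $\psi(\mu)<\psi_*$, and $\U$ is exactly the set of maximizers.

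By compactness, it remains to prove the inequality near $U_v$. There $\psi(\mu)-\mu(v)\log\mu(v)$ is a Lipschitz function of $\mu$. Let $\mu'$ be $\mu$ conditioned on $b\ne v$, so that $\|\mu-\mu'\|_1=2\mu(v)$. In a small enough neighborhood,
\[
\psi(\mu)\le\psi(\mu')+O(\mu(v))+\mu(v)\log\mu(v)\le\psi_*-c_1\|\mu'-U_v\|_1^2-\mu(v)\;.
\]
Since $\dist(\mu,\U)^2\le2\|\mu'-U_v\|_1^2+8\mu(v)$, the lemma follows. \qed

\begin{thebibliography}{KKM$^+$17}

\bibitem[BCLV24]{BCLV24} L.~Bowen, M.~Chapman, A.~Lubotzky and T.~Vidick. The Aldous--Lyons conjecture I: Subgroup tests. arXiv:2408.00110.

\bibitem[BCV25]{BCV25} L.~Bowen, M.~Chapman and T.~Vidick. The Aldous--Lyons conjecture II: Undecidability. arXiv:2501.00173.

\bibitem[CK78]{CK78} I.~Csisz\'ar and J.~K\"orner. Broadcast channels with confidential messages. \emph{IEEE Trans. Inf. Theory} 24(3), 1978.

\bibitem[CK11]{CK11} I.~Csisz\'ar and J.~K\"orner. \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}. 2nd ed., Cambridge University Press, 2011.

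\bibitem[EP18]{EP18} D.~Elkouss and D.~P\'erez-Garc\'ia. Memory effects can make the transmission capability of a communication channel uncomputable. \emph{Nature Communications} 9, 2018.

\bibitem[HKMU26]{HKMU26} H.~Hassani, S.~Kudekar, M.~Mondelli and R.~Urbanke. A sharp Bhattacharyya entropy inequality for binary linear codes. arXiv:2612.21208.

\bibitem[HILL99]{HILL99} J.~H{\aa}stad, R.~Impagliazzo, L.~Levin and M.~Luby. A pseudorandom generator from any one-way function. \emph{SIAM J. Comput.} 28(4), 1999.

\bibitem[HSS21]{HSS21} J.~H\k{a}z{\l}a, A.~Samorodnitsky and O.~Sberlo. On codes decoding a constant fraction of errors on the BSC. \emph{STOC}, 2021.

\bibitem[JNV$^+$20]{JNVWY20} Z.~Ji, A.~Natarajan, T.~Vidick, J.~Wright and H.~Yuen. $\mathrm{MIP}^*=\mathrm{RE}$. arXiv:2001.04383.

\bibitem[KM77]{KM77} J.~K\"orner and K.~Marton. Comparison of two noisy channels. \emph{Topics in Information Theory}, North-Holland, 1977.

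\bibitem[KH24]{KH24} D.~Kougang-Yombi and J.~H\k{a}z{\l}a. A quantitative version of more capable channel comparison. arXiv:2401.14214.

\bibitem[KKM$^+$17]{KKMPSU17} S.~Kudekar, S.~Kumar, M.~Mondelli, H.~Pfister, E.~\c{S}a\c{s}o\u{g}lu and R.~Urbanke. Reed--Muller codes achieve capacity on erasure channels. \emph{IEEE Trans. Inf. Theory} 63(7), 2017.

\bibitem[Li23]{Li23} C.~T.~Li. Undecidability of network coding, conditional information inequalities, and conditional independence implication. \emph{IEEE Trans. Inf. Theory} 69(6), 2023.

\bibitem[MMRU09]{MMRU09} C.~M\'easson, A.~Montanari, T.~Richardson and R.~Urbanke. The generalized area theorem and some of its consequences. \emph{IEEE Trans. Inf. Theory} 55(11), 2009.

\bibitem[MOO10]{MOO10} E.~Mossel, R.~O'Donnell and K.~Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. \emph{Annals of Mathematics} 171(1), 2010.

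\bibitem[UGN]{Gauss} \emph{The uncomputability of Gaussian network capacity}. arXiv:2612.51166.

\bibitem[UQC]{Quantum} \emph{The uncomputability of quantum capacity}. arXiv:2612.19998.

\bibitem[Wyn75]{Wyn75} A.~D.~Wyner. The wire-tap channel. \emph{Bell System Technical Journal} 54(8), 1975.

\end{thebibliography}
\end{document}
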